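# Atom Inertia and the Decidability of Hybrid Knowledge Base Updates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Slota, Leite and Swift update a hybrid knowledge base by splitting it into ontology layers and rule layers, each kind with its own update operator. They suggest treating the ontology operator as a parameter. We ask when a model-based choice of this parameter can be computed. We work with standard names, unary and binary predicates, and no datatypes.

Call an operator *inertial* if it satisfies the Katsuno–Mendelzon (KM) postulates (U1) and (U5), satisfies a weak form of (U3), and preserves every ground atom on which the update does not depend. We prove that entailment of ground atoms is undecidable under **every** inertial operator for OWL 2 EL. A fixed static TBox and six fixed updates of one assertion each suffice. The same holds for a Horn description logic with nominals and with inverse and functional roles.

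In contrast, OWL 2 QL and OWL 2 RL each have an inertial operator that satisfies all KM postulates and for which ground queries are decidable. For two-variable logic with counting, we obtain a decidable KM operator by weakening inertia to splitting by predicates, together with inertia on finitely many named individuals. Each of these three operators makes the layered semantics of finite knowledge bases well defined and decidable.

## 1 Introduction

Hybrid knowledge bases combine a Description Logic (DL) ontology with nonmonotonic rules (Motik and Rosati 2010). Their two components are traditionally updated in different ways. An ontology is updated model by model, and a ground atom keeps its truth value unless there is a reason to change it (Winslett 1990). A program is updated by rejecting the rules that newer rules contradict (Alferes et al. 2005).

Slota, Leite and Swift (2011) combined the two methods for knowledge bases that split into ontology layers and rule layers. They used Winslett's operator in the ontology layers, noted that this choice is disputed, and proposed making it a parameter. Their later article does so (Slota et al. 2015). This leaves a basic question: for which ontology languages does *some* reasonable operator allow queries to be answered?

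The negative results known to us concern particular semantics. Updates by ground literals are well understood (Liu et al. 2011), but a minimal change semantics for complex assertions is undecidable in $\mathcal{ALCQI}$ (Baader et al. 2005). For a list of model-based operators, the result of updating a DL-Lite ontology need not be expressible in DL-Lite (Zheleznyakov et al. 2020). Minimal model reasoning is undecidable in $\mathcal{EL}$ (Di Stefano et al. 2025). For AGM contraction in non-finitary logics, Klumpp and Ribeiro (2024) show that some rational functions are uncomputable, and construct computable ones for temporal logic. None of these results excludes a better operator, perhaps one that uses priorities to avoid the difficult repairs.

We show that for OWL 2 EL there is no such operator, as long as it respects atom inertia and three basic postulates. The following example contains the idea.

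**Example 1 (Subcontracting).** Let $R(x,y)$ say that carrier $x$ passes cargo to carrier $y$. A new regulation forbids passing cargo on twice: $\exists R.\exists R.\top\sqsubseteq\bot$. An operator has to delete $R$-edges and has much freedom in choosing them. It must delete every loop $R(c,c)$. If there is an edge between two distinct carriers, however, it cannot delete all edges, since that edge could be put back. So, whatever the operator prefers, an edge survives exactly when some original edge was not a loop. The update performs an equality test that the ontology language cannot express.

We prove that

- every inertial operator is undecidable if the language contains $\mathcal{EL}_\bot$ with nominals, the universal role, and either role chains or inverse roles, role inclusions and functionality;
- OWL 2 QL and OWL 2 RL have inertial KM operators that decide ground queries, which settles the question for all three OWL 2 profiles;
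- two-variable logic with counting has a decidable KM operator that splits by predicates, although it has no decidable inertial operator;
- these operators give a decidable layered semantics for finite hybrid knowledge bases.

Section 2 fixes the background. Section 3 states the results, and Section 4 discusses their scope. The proofs are in the appendices.

## 2 Preliminaries

**Ontologies.** Predicates are unary or binary. The domain is a countably infinite set $\Delta$ of constants, and equality is identity. An *interpretation* is a set of ground atoms. We write $I\triangle J$ for symmetric difference and $I^{[\Sigma]}$ for the atoms of $I$ with predicates in $\Sigma$. An *ontology* $U$ is a finite set of first-order sentences, with set of models $\mathrm{mod}(U)$. An *ABox* is a finite set of ground literals. A *language* is a class of ontologies.

**Description Logics.** Concepts are built by
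$$C::=\top\mid A\mid\{c\}\mid C\sqcap C\mid\exists R.C\mid\exists u.C,$$
where $u$ denotes $\Delta\times\Delta$. An *inclusion* has the form $C\sqsubseteq C'$ or $C\sqsubseteq\bot$. The latter is a *denial*. Ground literals can be written as inclusions. We use two small languages.

- $\mathcal L_{\rm ch}$ has inclusions and chain axioms $R_1\circ\dots\circ R_k\sqsubseteq R$. No role may occur both on a left and on a right side of the chain axioms of an ontology. This is a fragment of OWL 2 EL (Motik et al. 2012).
- $\mathcal L_{\rm fn}$ has inclusions, inverse roles, role inclusions, and inclusions $C\sqsubseteq({\le}1\,R)$. This is a fragment of $\mathrm C^2$, two-variable logic with counting, equality and constants. The logic $\mathrm C^2$ also contains $\mathcal{ALCHOIQ}$.

**Classical Updates.** An *operator* for a language $\mathcal L$ assigns a set of interpretations $I\diamond N$ to each interpretation $I$ and each set $N=\mathrm{mod}(U)$ with $U\in\mathcal L$. We also write $I\diamond U$.

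A *run* of a sequence $\mathbf U=\langle U_0,\dots,U_n\rangle$ is a sequence $I_0,\dots,I_n$ with $I_0\models U_0$ and $I_i\in I_{i-1}\diamond U_i$ for $i\ge1$. The set of last members of runs is $\mathrm{res}(\mathbf U)$, and $\mathbf U$ *entails* the sentences true throughout this set. The operator is *decidable* if entailment of ground quantifier-free sentences by finite sequences is decidable.

This definition builds in the postulates (U4) and (U8) of Katsuno and Mendelzon (1991). A *KM operator* also satisfies the following, whenever the sets involved are definable in $\mathcal L$.

- (U1) $I\diamond N\subseteq N$.
- (U2) If $I\in N$, then $I\diamond N=\{I\}$.
- (U3) If $N\ne\emptyset$, then $I\diamond N\neq\emptyset$.
- (U5) $(I\diamond N)\cap N'\subseteq I\diamond(N\cap N')$.
- (U6) If $I\diamond N\subseteq N'$ and $I\diamond N'\subseteq N$, then $I\diamond N=I\diamond N'$.
- (U7) $(I\diamond N)\cap(I\diamond N')\subseteq I\diamond(N\cup N')$.

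Winslett's operator $I\oplus N$ selects the $J\in N$ for which $I\triangle J$ is minimal under inclusion. It can violate (U3): take $I=\emptyset$ and an update saying that $A$ is cofinal in a linear order with no last element.

**Layered Updates.** A *finite dynamic hybrid knowledge base* is a sequence $\langle(O_i,P_i)\rangle_{i\le n}$ of ontologies and finite ground programs. Default negation $\sim$ may occur in heads and bodies. We assume that each axiom mentions a predicate.

A *layering* is a partition $S_0,\dots,S_m$ of the predicates such that each axiom lies within one $S_j$, and rules with heads over $S_j$ have bodies over $S_0\cup\dots\cup S_j$. Each $S_j$ must be of one of two kinds. In an *ontology layer*, its rules have atoms as heads and bodies over earlier layers. A *rule layer* has no axioms. Layerings correspond to the finite update-enabling splitting sequences of Slota et al. (2011).

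A *dynamic model* is a set $X_0\cap\dots\cap X_m$ obtained as follows. At layer $j$, evaluate the body literals from earlier layers, counting an atom over $S_l$ as true iff it belongs to all members of $X_l$. Drop rules with a false literal and remove true literals.

- In an ontology layer, add the resulting facts to the axioms with the same index $i$. Then $X_j$ is $\mathrm{res}$ of this sequence, and must be nonempty.
- In a rule layer, $X_j=\{J\mid I\subseteq J\}$ for a refined dynamic stable model $I$ (Alferes et al. 2005) of the resulting programs.

We use the following facts about dynamic stable models. They consist of head atoms and can be listed for finite programs. A sequence of sets of positive facts has their union as its only model. Finally, $I$ is a dynamic stable model iff each $I^{[S_j]}$ is one for layer $j$ after earlier literals have been evaluated in $I$ (Slota et al. 2011, Appendix E).

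## 3 Inertia, Splitting and Decidability

We first make atom inertia precise and state the impossibility theorem. We then give two ways around it: restricting the language, and weakening inertia. Finally, we return to hybrid knowledge bases.

### 3.1 Impossibility Theorem

A set $N$ is *independent* of a ground atom $p$ if $J\in N$ implies $J\triangle\{p\}\in N$.

**Definition 2 (Inertial Operator).** An operator is *inertial* if it satisfies (U1), (U5) and the following.

- (U3⁻) If $I\oplus N\neq\emptyset$, then $I\diamond N\ne\emptyset$.
- (AI) If $N$ is independent of $p$, then all members of $I\diamond N$ agree with $I$ on $p$.

Condition (AI) is a ground-atom version of the relevance and dependence principles studied by Parikh (1999) and by Herzig and Rifi (1999). Winslett's operator is inertial, and so is every KM operator satisfying (AI). An inertial operator need not come from an order. Its choices may depend on names and on all of $I$.

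**Theorem 3 (Undecidability of Every Inertial Operator).** *Let $\mathcal L$ contain $\mathcal L_{\rm ch}$ or $\mathcal L_{\rm fn}$, and let $\diamond$ be an inertial operator for $\mathcal L$.*

1. *There are a TBox $T$, an atomic concept assertion $\alpha$ and a Boolean conjunctive query $q$, all independent of $\diamond$, such that it is undecidable, given an ABox $\mathcal A$, whether $\langle T\cup\mathcal A,\;T\cup\{\alpha\}\rangle$ entails $q$.*
2. *There are a TBox $T$, atomic concept assertions $\alpha_1,\dots,\alpha_6$ and a ground atom $f$ such that it is undecidable, given an ABox $\mathcal A$, whether*
$$\langle T\cup\mathcal A,\;T\cup\{\alpha_1\},\dots,T\cup\{\alpha_6\}\rangle$$
*entails $f$. Here $T$ and $f$ may depend on $\diamond$.*

*In particular, $\diamond$ is not decidable.*

*Proof.* See Appendix A. ∎

The TBox is static throughout, so the theorem applies to ABox updates, where model-based operators are least controversial. The second part matters for hybrid knowledge bases because rules can only ask an ontology about ground atoms.

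### 3.2 Decidable Operators

Besides decidability, the layered semantics needs two structural properties.

**Definition 4 (Modular Operator).** An operator *splits by predicates* if predicates not occurring in the update keep their extensions, and
$$I\diamond(U\cup U')=\{J\cup J'\mid J\in I^{[\Sigma]}\diamond U,\ J'\in I^{[\Sigma']}\diamond U'\}$$
whenever $\Sigma,\Sigma'$ partition the predicates, $U$ is over $\Sigma$ and $U'$ is over $\Sigma'$. It is *modular* if, in addition, an update by a finite set of ground atoms deletes no atom.

An ontology is *universal* if its sentences have the form $\forall\bar x\,\chi$ with $\chi$ quantifier-free. This covers OWL 2 RL.

An ontology is *flat* if it consists of ground literals and constant-free sentences $\forall x\,\varphi(x)$, where $\varphi$ is a Boolean combination of formulas $\exists y\,\chi(x,y)$ with $\chi$ quantifier-free. This covers OWL 2 QL, as well as $\mathcal{ALCHI}$ TBoxes without nested quantifiers together with ABoxes. A similar depth restriction makes pointwise circumscription decidable (Di Stefano et al. 2023).

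**Theorem 5 (Decidable Inertial Operators).** *The universal ontologies and the flat ontologies each have a decidable, modular KM operator satisfying (AI).*

*Proof.* See Appendix B. ∎

Both operators minimise change in order of priority, as in prioritised circumscription (Lifschitz 1985), with infinitely many priority levels. Together with Theorem 3, they give a classification.

**Corollary 6 (The OWL 2 Profiles).** *Under standard names and without datatypes, OWL 2 QL and OWL 2 RL have decidable inertial operators, even ones satisfying all KM postulates. OWL 2 EL has no decidable inertial operator.*

Since $\mathrm C^2$ contains $\mathcal L_{\rm fn}$, a decidable KM operator for it must give up some atom inertia. It can still keep inertia on any prescribed finite set of individuals. Singling out named individuals is familiar from grounded circumscription (Sengupta et al. 2011). Here the remaining atoms are grouped into cells, and changes are undone a whole cell at a time.

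**Definition 7 (Cell Update).** Let $F\subseteq\Delta$ be finite. The *pattern* of a ground atom is obtained by replacing each argument outside $F$ by $*$. A *cell* of $I$ is the set of all atoms with a given pattern and a given truth value in $I$. Write $K\preceq_I J$ if, on each cell of $I$, $K$ agrees with $I$ or agrees with $J$. Then $I\oplus_F N$ is the set of $\preceq_I$-minimal members of $N$.

**Theorem 8 (Properties of Cell Update).** *For every finite $F$:*

1. *$\oplus_F$ is a modular KM operator for all ontologies, and satisfies (AI) for atoms whose arguments lie in $F$.*
2. *$I\oplus U\subseteq I\oplus_F U$, with equality if $U$ is quantifier-free with constants in $F$.*
3. *Entailment of $\mathrm C^2$ sentences by finite sequences of $\mathrm C^2$ ontologies is decidable in co-2NExpTime, with $F$ part of the input.*

*Proof.* See Appendix C. ∎

By the second part, every conclusion drawn with $\oplus_F$ also holds under Winslett's operator.

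**Example 9 (Reclassifying Cargo).** Let $T=\{\mathsf{Cherry}\sqcap\mathsf{Grape}\sqsubseteq\bot\}$ and $F=\{c_1,c_2\}$. Start with $T$, $\mathsf{Cherry}(c_1)$ and $\mathsf{Cherry}(c_2)$, and update by $T\cup\{\mathsf{Grape}(c_1)\}$. In any model of the update, all changes not about $c_1$ can be undone. The result therefore entails $\neg\mathsf{Cherry}(c_1)$ and still entails $\mathsf{Cherry}(c_2)$.

### 3.3 Consequences for Hybrid Updates

**Theorem 10 (Decidability of Layered Updates).** *Let $\mathcal L$ be closed under taking subsets and adding ground atoms. Consider finite dynamic hybrid knowledge bases that have a layering and ontologies in $\mathcal L$.*

1. *For a modular KM operator, the dynamic models do not depend on the layering.*
2. *If this operator is decidable, one can decide whether a dynamic model exists, and whether a ground atom is entailed by some or by all dynamic models.*
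3. *If $\mathcal L$ contains $\mathcal L_{\rm ch}$ or $\mathcal L_{\rm fn}$, then under every inertial operator the existence of a dynamic model is undecidable, already for a fixed layering with two layers.*

*Proof.* See Appendix D. ∎

The first two parts apply to all operators of Theorems 5 and 8, on their respective decidable languages. On quantifier-free ontologies, $\oplus_F$ gives exactly the semantics of Slota et al. (2011), provided $F$ contains the constants of the knowledge base.

## 4 Discussion

Slota et al. (2011) chose, for simplicity, to split knowledge bases by predicates rather than by ground atoms. For update operators the distinction has a large effect. Condition (AI) is the simplest case of splitting by atoms, in which one part of the update is empty. For every language between $\mathcal L_{\rm fn}$ and $\mathrm C^2$, a decidable KM operator can split by predicates but cannot satisfy (AI).

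The results have limits. Theorem 3 concerns operators that act on each model separately, so it does not cover formula-based updates. Its proof uses updates that change infinitely many atoms. The operators of Theorem 5 break ties by an enumeration of names, and we prove decidability for them only for ground queries.

We do not know whether $\mathcal{ALC}$ with nested quantifiers has a decidable inertial operator. We also leave open whether Theorem 5 can be achieved by operators invariant under renaming, and whether OWL 2 EL has a decidable modular KM operator.

## Appendix A Proof of the Impossibility Theorem

By restricting $\diamond$, we may assume that $\mathcal L$ is $\mathcal L_{\rm ch}$ or $\mathcal L_{\rm fn}$. Both languages are closed under adding inclusions.

### A.1 Updates by Denials

For a consistent, possibly infinite set $\Lambda$ of ground literals, let $I[\Lambda]$ be $I$ with the atoms mentioned in $\Lambda$ set as $\Lambda$ prescribes.

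**Lemma 11.** *Let $U\in\mathcal L$ be equivalent to $\Lambda\cup\Gamma$, where $\Gamma$ is a finite satisfiable set of denials without inverse roles that shares no predicate with $\Lambda$. Then $I\diamond U$ is nonempty, and each of its members is a maximal subset of $I[\Lambda]$ satisfying $\Gamma$. In particular, $I\diamond U=\{I[\Lambda]\}$ if $\Gamma=\emptyset$.*

*Proof.* The models of $\Gamma$ are closed under subsets. They are also closed under unions of chains, since a violation uses finitely many atoms. Hence $I[\Lambda]$ has a maximal subset $J_0$ satisfying $\Gamma$. It retains all atoms with predicates outside $\Gamma$, so it satisfies $U$. A model $K$ of $U$ with $I\triangle K\subseteq I\triangle J_0$ satisfies $J_0\subseteq K\subseteq I[\Lambda]$, and so equals $J_0$. Thus $J_0\in I\oplus U$, and (U3⁻) gives nonemptiness.

For each ground atom $p$ there is a finite set $V_p$ of denials with
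$$\mathrm{mod}(V_p)=\{K\mid K\cup\{p\}\models\Gamma\}.$$
For $p=A(c)$, replace $A$ in $\Gamma$ by $A\sqcup\{c\}$. For $p=R(c,d)$, replace each $\exists R.C$, from the inside out, by
$$\exists R.C\ \sqcup\ \bigl(\{c\}\sqcap\exists u.(\{d\}\sqcap C)\bigr).$$
Then move the disjunctions outwards and write one denial per disjunct. The set $V_p$ entails $\Gamma$, and $\mathrm{mod}(V_p)$ is independent of $p$.

Now let $J\in I\diamond U$. By (U1), $J\models\Lambda\cup\Gamma$. Take $p\in I\triangle J$ not mentioned in $\Lambda$. If $J\cup\{p\}\models\Gamma$, then (U5) gives $J\in I\diamond(U\cup V_p)$. But $U\cup V_p$ is equivalent to $\Lambda\cup V_p$, whose set of models is independent of $p$. This contradicts (AI).

So $J\cup\{p\}$ violates $\Gamma$ for every such $p$. In particular $p\notin J$, which shows $J\subseteq I[\Lambda]$. It also follows that no atom of $I[\Lambda]$ can be added to $J$, so $J$ is maximal. ∎

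### A.2 Grids

Fix a one-dimensional cellular automaton with finite alphabet $Q$, local rule $\delta:Q^3\to Q$, blank $b$ and a distinguished symbol $h$. Let $\mathrm{Halt}$ be the set of nonempty words that, padded with blanks, eventually produce $h$. By simulating a universal Turing machine, we choose the automaton so that $\mathrm{Halt}$ is undecidable.

We use four *directions* $\mathsf{right},\mathsf{up},\mathsf{left},\mathsf{down}$ and a word $w$ of distinct *test roles*, related by the following *role axioms*.

- In $\mathcal L_{\rm ch}$, the directions are role names and $w=R$. There is an axiom $\rho\sqsubseteq R$ for each of the five chains
$$\mathsf{right}\circ\mathsf{left},\quad\mathsf{left}\circ\mathsf{right},\quad\mathsf{up}\circ\mathsf{down},\quad\mathsf{down}\circ\mathsf{up},\quad\mathsf{right}\circ\mathsf{up}\circ\mathsf{left}\circ\mathsf{down}.$$
- In $\mathcal L_{\rm fn}$, we put $\mathsf{left}=\mathsf{right}^-$, $\mathsf{down}=\mathsf{up}^-$ and $w=R_1R_2R_3R_4$. The axioms are
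$$\mathsf{right}\sqsubseteq R_1,\quad\mathsf{up}\sqsubseteq R_2,\quad\mathsf{left}\sqsubseteq R_3,\quad\mathsf{down}\sqsubseteq R_4.$$

In both cases we add a second word $w'$ of fresh test roles, with a copy of these axioms for the same directions. A *test atom* is an atom of a test role.

Let $\Theta$ contain $\top\sqsubseteq\exists X.\top$ for each direction $X$ and, in $\mathcal L_{\rm fn}$, the inclusion $\top\sqsubseteq({\le}1\,R)$ for each test role $R$. It also contains, for all $x,y,z\in Q$,
$$\exists\mathsf{down}.(\exists\mathsf{left}.A_x\sqcap A_y\sqcap\exists\mathsf{right}.A_z)\sqsubseteq A_{\delta(x,y,z)},\qquad A_h\sqsubseteq\bot,$$
$$\exists\mathsf{right}.\mathsf{First}\sqsubseteq\mathsf{First}\sqcap A_b,\qquad\exists\mathsf{left}.\mathsf{Last}\sqsubseteq\mathsf{Last}\sqcap A_b.$$

Identify $\Delta$ computably with $\mathbb Z^2$, and put $d_i=(i,0)$. For a word $s=s_0\dots s_m$, the ABox $\mathcal A_s$ consists of $\mathsf{First}(d_0)$, $\mathsf{Last}(d_m)$, the atoms $A_{s_i}(d_i)$ for $i\le m$, and the atoms $\mathsf{right}(d_i,d_{i+1})$ for $i<m$.

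For a word $R_1\dots R_k$, a *walk* is a sequence of atoms $R_1(x_0,x_1),\dots,R_k(x_{k-1},x_k)$. It is *closed* if $x_k=x_0$. We write $\exists w.C$ for the corresponding nested restriction, and put
$$D=(\exists w.\exists w.\top\sqsubseteq\bot),\qquad q=(\top\sqsubseteq\exists u.\exists w.\top).$$
Thus $q$ is the conjunctive query asking for a $w$-walk. Define $D'$ and $q'$ likewise for $w'$.

For $s\notin\mathrm{Halt}$, define an interpretation $I_s$ as follows. The directions are the unit translations of $\mathbb Z^2$. The test roles are the least relations allowed by the role axioms. For $j\ge0$, the point $(i,j)$ belongs to $A_x$ iff cell $i$ contains $x$ at time $j$. The concept $\mathsf{First}$ holds at $d_i$ for $i\le0$, and $\mathsf{Last}$ holds at $d_i$ for $i\ge m$. Nothing else holds.

Then $I_s$ satisfies the role axioms, $\Theta$ and $\mathcal A_s$. Its set $G$ of test atoms does not depend on $s$. All $w$-walks and $w'$-walks in $G$ are closed, and every atom of $G$ lies on one.

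**Lemma 12.** *Let $I$ satisfy the role axioms, $\Theta$ and $\mathcal A_s$. The following hold for $w$, and likewise for $w'$.*

1. *Two $w$-walks of $I$ that share an atom are equal.*
2. *If $s\in\mathrm{Halt}$, then $I$ has a $w$-walk that is not closed.*
3. *Let $J$ be a maximal set of test atoms of $I$ satisfying $D$ and $D'$. Then $J\models q$ iff $I$ has a $w$-walk that is not closed.*

*Proof.* (1) In $\mathcal L_{\rm ch}$ a walk is a single atom. In $\mathcal L_{\rm fn}$ each test role is functional and contains a total direction, so it equals that direction. As the directions come in inverse pairs, they are bijections. A walk is therefore determined by any one of its atoms.

(2) Suppose that all $w$-walks are closed. We first show that $\mathsf{right}$ and $\mathsf{up}$ are bijections with inverses $\mathsf{left}$ and $\mathsf{down}$. In $\mathcal L_{\rm fn}$ this was just proved.

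In $\mathcal L_{\rm ch}$, all five chains are contained in the identity. If $\mathsf{right}(x,y)$, then $y$ has a $\mathsf{left}$-successor, and every such successor is $x$. The same holds with the two roles exchanged. So they are mutually inverse bijections, and the same argument applies to $\mathsf{up}$ and $\mathsf{down}$.

In both languages, the walk around each square is closed, so $\mathsf{right}$ and $\mathsf{up}$ commute. Put $g(i,j)=\mathsf{right}^i\,\mathsf{up}^j(d_0)$. Then $g(i,0)=d_i$ for $0\le i\le m$. The axioms for $\mathsf{First}$ and $\mathsf{Last}$ put all other $g(i,0)$ in $A_b$. By induction on $j$, the element $g(i,j)$ belongs to $A_x$ whenever cell $i$ contains $x$ at time $j$. Since $A_h$ is empty, $s\notin\mathrm{Halt}$.

(3) A closed $w$-walk, traversed twice, violates $D$. So every $w$-walk of $J$ is a non-closed walk of $I$.

Conversely, let $\pi$ be a non-closed $w$-walk of $I$, and suppose that $J$ has no $w$-walk. Some atom $p$ of $\pi$ is missing from $J$. By maximality, $J\cup\{p\}$ violates $D$, since $D'$ does not mention the role of $p$. It therefore contains two consecutive $w$-walks. Each must use $p$, so by (1) both equal $\pi$. Then $\pi$ ends where it begins, a contradiction. ∎

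### A.3 A Static TBox

Take a constant $a$ and fresh concept names $\mathsf{Ph}_0,\dots,\mathsf{Ph}_6$. Let $e$ and $f$ be distinct test atoms, to be chosen below.

The inclusions *of phase* $0$ are those of $\Theta$. The inclusions of phase $i\ge1$ are denials that make the directions and the concept names of $\Theta$ empty, together with the following set $\Gamma_i$.

| $i$ | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|
| $\Gamma_i$ | $\emptyset$ | $\{D,D'\}$ | $\{\neg e\}$ | $\{q,q'\}$ | $\{f\}$ | $\{\neg(e\wedge f)\}$ |

The last sentence can be written as a denial using nominals and $u$.

The TBox $T$ consists of the role axioms, the denials $\{a\}\sqcap\mathsf{Ph}_i\sqcap\mathsf{Ph}_j\sqsubseteq\bot$ for $i\neq j$, and
$$C\sqcap\exists u.(\{a\}\sqcap\mathsf{Ph}_i)\sqsubseteq C'$$
for each inclusion $C\sqsubseteq C'$ of phase $i$. Put $\alpha_i=\mathsf{Ph}_i(a)$ and $U_i=T\cup\{\alpha_i\}$. From now on, $I_s$ also contains $\alpha_0$.

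The ontology $U_0$ says that the role axioms and $\Theta$ hold, and that $a$ is in phase $0$ only. For $i\ge1$, let $\Lambda_i$ be the set of literals saying that $a$ is in phase $i$ only and that the directions and the concept names of $\Theta$ are empty. Empty directions make the role axioms true. Hence
$$U_i\ \text{is equivalent to}\ \Lambda_i\cup\Gamma_i\qquad(1\le i\le6).$$
Lemma 11 applies to each of these except $U_4$. For $i=3,5$ we count the literal in $\Gamma_i$ as part of $\Lambda$.

**Lemma 13.** *The set $I\diamond U_4$ is nonempty. If $I$ satisfies $q$ and $q'$, it equals $\{I[\Lambda_4]\}$.*

*Proof.* Adding two walks to $I[\Lambda_4]$ gives a model of $U_4$. Outside $\Lambda_4$ it differs from $I$ on finitely many atoms, so $I\oplus U_4\neq\emptyset$. Now use (U3⁻).

Let $J\in I\diamond U_4$, and let $V$ consist of the atoms of any $w$-walk and any $w'$-walk in $J$. By (U5), $J\in I\diamond(U_4\cup V)$. This update is equivalent to $\Lambda_4\cup V$, so $J=I[\Lambda_4]\cup V$ by Lemma 11. In particular, $J$ contains all test atoms of $I$. If $I$ satisfies $q$ and $q'$, we may therefore choose $V$ inside $I$, and get $J=I[\Lambda_4]$. ∎

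### A.4 Proof of Theorem 3

*Part 1.* Choose $e$ and $f$ arbitrarily, and consider $\langle U_0\cup\mathcal A_s,U_2\rangle$. If $s\in\mathrm{Halt}$, Lemmas 11 and 12 show that every run ends in a model of $q$. If $s\notin\mathrm{Halt}$, they show that $I_s\diamond U_2$ is nonempty and that its members falsify $q$. So $q$ is entailed iff $s\in\mathrm{Halt}$.

*Part 2.* The sets of models of $U_1$, $U_2$ and $U_4$ do not depend on $e$ and $f$. We can therefore first fix
$$J_1=G\cup\{\alpha_1\},\quad J_2\in J_1\diamond U_2,\quad J_3=J_2[\Lambda_3],\quad J_4\in J_3\diamond U_4,\quad J_5=J_4[\Lambda_5].$$
The test atoms of $J_3$ lie in $G$ and satisfy $D$ and $D'$. So $J_3$ has no $w$-walk and no $w'$-walk, while $J_4$ has both. Thus $J_4\setminus J_3$ contains two distinct test atoms. We let $\{e,f\}$ be such a pair.

The set $\mathrm{mod}(U_6)$ depends only on this unordered pair. Fix $J_6\in J_5\diamond U_6$. It lacks one of the two atoms. Call that atom $f$ and the other $e$. This completes the definition of $T$.

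If $e\notin G$, put $\mathcal B=\{\neg e\}$. Otherwise, let $\mathcal B$ consist of the atoms of the closed walk of $G$ through $e$. None of these choices depends on $s$. We claim that
$$\langle U_0\cup\mathcal A_s\cup\mathcal B,\ U_1,\dots,U_6\rangle\ \text{entails}\ f\quad\text{iff}\quad s\in\mathrm{Halt}.$$

Suppose $s\notin\mathrm{Halt}$. Then $I_s,J_1,\dots,J_6$ is a run. Steps 2, 4 and 6 hold by choice. Steps 1, 3 and 5 follow from Lemma 11, using $e\notin J_2$ and $f\in J_4$. Since $f\notin J_6$, the atom $f$ is not entailed.

Suppose $s\in\mathrm{Halt}$, and let $K_0,\dots,K_6$ be any run. Then $K_1$ has the same test atoms as $K_0$. By Lemmas 11 and 12, $K_2$ contains a $w$-walk and a $w'$-walk of $K_0$, neither of them closed.

Neither walk uses $e$. If $e\notin G$, this is because $e\notin K_0$. If $e\in G$, then by Lemma 12(1) the only walk of $K_0$ through $e$ is the closed one in $\mathcal B$.

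It follows that $K_3=K_2[\Lambda_3\cup\{\neg e\}]$ satisfies $q$ and $q'$. By Lemma 13, $e\notin K_4$. So $K_5$ contains $f$ but not $e$. The interpretation $K_5[\Lambda_6]$ already satisfies $\Gamma_6$, so it equals $K_6$ by Lemma 11. Hence $f\in K_6$. ∎

## Appendix B Proof of the Existence of Decidable Inertial Operators

### B.1 Operators Defined by Orders

The next observation is standard (Katsuno and Mendelzon 1991).

**Lemma 14.** *For each $I$, let $\le_I$ be a partial order with least element $I$. Suppose that every member of a definable set $N$ lies above a minimal member of $N$. Then selecting the minimal members gives a KM operator.*

*Proof.* Only (U6) is not immediate. Under its hypotheses, a minimal $J\in N$ belongs to $N'$. Take $K\le_I J$ minimal in $N'$. Then $K\in N$, so $K=J$. The other inclusion is symmetric. ∎

Partition the ground atoms into *stages* $B_0,B_1,\dots$. Write $K<_IJ$ if $K\ne J$ and, at the first stage $B_j$ on which they differ,
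$$(I\triangle K)\cap B_j\subsetneq(I\triangle J)\cap B_j.$$
This is a strict partial order with least element $I$. Call $J\in N$ *$j$-minimal* if no $K\in N$ is smaller with first difference at stage $j$. This property depends only on the stages up to $j$ of $I$ and $J$. The *staged operator* selects the minimal members of $N$, which are those that are $j$-minimal for every $j$.

Undoing changes always gives a smaller interpretation. So (AI) holds, predicates absent from the update are unchanged, and an update by atoms deletes nothing.

Suppose the update has two parts with disjoint predicates. Improving either component of $J$ improves $J$. Conversely, if $K<_IJ$, then a component in which they differ at their first differing stage is improved. The staged operator is therefore modular.

**Lemma 15.** *Suppose that every definable $N$ has the following properties.*

- *(C) If for every $j$ some member of $N$ agrees with $J$ on the stages up to $j$, then $J\in N$.*
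- *(S) For all $I$, $j$ and $K\in N$, there is a $j$-minimal $K'\in N$ that agrees with $K$ on earlier stages and has $(I\triangle K')\cap B_j\subseteq(I\triangle K)\cap B_j$.*

*Then the staged operator is a KM operator. Moreover, every $K\in N$ that is $j$-minimal for all $j\le k$ agrees on the stages up to $k$ with a member of $I\diamond N$.*

*Proof.* For the second claim, apply (S) successively at stages $k+1,k+2,\dots$. Each stage eventually stops changing. The limit lies in $N$ by (C), and is $j$-minimal for every $j$.

For the first claim, let $K\in N$ be non-minimal, and take the least $k$ for which it is not $k$-minimal. Apply (S) at stage $k$ and then the second claim. This gives a minimal member below $K$, so Lemma 14 applies. ∎

Call the restriction of an interpretation to the stages up to $k$ its *$k$-prefix*. By the lemma, the $k$-prefixes of the members of $I\diamond N$ are determined by the $k$-prefix of $I$ and the set of $k$-prefixes of members of $N$. Runs can therefore be computed on prefixes alone.

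### B.2 Universal Ontologies

Let the stages be singletons, following a computable enumeration of all ground atoms. Then (S) is trivial. Property (C) holds because a universal ontology is equivalent to the set of its ground instances, each of which mentions finitely many atoms.

It is decidable whether a relational $\exists^*\forall^*$ sentence with equality has an infinite model (Ramsey 1930). So one can decide whether a given prefix extends to a model of a universal ontology over $\Delta$.

Given a ground query, choose $k$ so that its atoms lie in the stages up to $k$. There are finitely many $k$-prefixes. List those of the models of $U_0$, compute their successors under each update in turn, and evaluate the query.

### B.3 Flat Ontologies

Enumerate $\Delta$ computably as $c_1,c_2,\dots$. Stage $0$ consists of all atoms $A(c)$ and $R(c,c)$. Stage $j\ge1$ consists of all $R(c_j,c_l)$ and $R(c_l,c_j)$ with $l>j$. For a flat axiom $\forall x\,\varphi(x)$, the truth of $\varphi(c_j)$ depends only on the stages up to $j$. This proves (C).

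Predicates that occur neither in the input ontologies nor in the query can be ignored. Over the remaining finite signature, a $k$-prefix is coded by finitely many subsets of $\Delta$. These are the unary predicates and, for each role $R$ and each $j\le k$, the sets
$$\{x\mid R(x,x)\},\qquad\{x\mid R(c_j,x)\},\qquad\{x\mid R(x,c_j)\}.$$

By *monadic logic* we mean monadic second-order logic of pure equality. We treat $c_1,\dots,c_k$ as distinct parameters. Every monadic sentence is effectively equivalent to a first-order sentence of pure equality (Behmann 1922). Its truth in $\Delta$ is therefore decidable, and it is true in $\Delta$ if it is true in all finite sets.

The proof of the next lemma adapts the three-group construction of Grädel, Kolaitis and Vardi (1997).

**Lemma 16.** *Let $U$ be flat, with constants among $c_1,\dots,c_k$. One can compute a monadic formula saying that a $k$-prefix extends to a model of $U$.*

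*Proof.* Let $\chi_1,\dots,\chi_m$ be the formulas under $\exists y$ in $U$; we may assume $m\ge1$. Call the elements other than $c_1,\dots,c_k$ *unnamed*. To extend a prefix, one chooses a *link* for each pair of distinct unnamed elements, that is, the set of binary atoms involving both.

Quantify existentially over sets $Y_1,\dots,Y_m$ of unnamed elements. The set $Y_l$ is meant to contain those $x$ that have a *witness*: an unnamed $y\ne x$ with $\chi_l(x,y)$. Given these sets, the truth of $U$ is a first-order condition on them and on the prefix. It remains to express that links can be chosen to give the $Y_l$ this meaning.

The *type* of an unnamed element records its membership in the sets of the prefix and in the $Y_l$. Let $r$ be the number of types. For distinct unnamed $x,y$, the truth of $\chi_l(x,y)$ depends only on their types and their link. Call a finite or countable set of typed elements *solvable* if links can be chosen so that

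- no link provides a $\chi_l$-witness to an element outside $Y_l$, and
- every element of $Y_l$ has a $\chi_l$-witness.

We show that solvability depends only on the numbers of elements of each type, truncated at $(3rm)^{r+1}$. This suffices, since each truncated vector can be tested on a finite set and described in first-order logic.

Let $X$ and $X'$ have the same truncated numbers, and let $X$ be solved. One of the $r+1$ intervals $[(3rm)^j,(3rm)^{j+1})$, for $0\le j\le r$, contains none of these numbers. Put $t=(3rm)^j$. Each type is then *small*, with the same number of elements, less than $t$, in both sets, or *large*, with at least $3rmt$ elements in both.

Fix witnesses in $X$ for all small elements. There are fewer than $rmt$ of them. Choose a type-preserving map $g:X'\to X$ that is a bijection on small elements and has these witnesses in its range. Define the links of $X'$ in three steps.

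1. If $x\ne y$ and at least one is small, copy the link of $g(x),g(y)$, which are distinct. This supplies all witnesses of small elements. It also supplies a witness for a large $x$ whenever $g(x)$ has a small one.
2. Divide each large type of $X'$ into three groups, numbered modulo $3$, with at least $m$ elements each. Let $x\in Y_l$ be in group $i$, and suppose that $g(x)$ has a large $\chi_l$-witness $z$. Pick $y$ of the type of $z$ in group $i+1$, a different one for each $l$, and copy the link of $g(x),z$ to $x,y$. No pair is treated twice.
3. Give each remaining pair the link of two distinct elements of $X$ with the same types. These exist because both types are large.

Every link is copied from a pair with the same types, so no forbidden witness arises. Hence $X'$ is solvable. ∎

By Lemma 16, $j$-minimality is expressible in monadic logic for $j\le k$. For given $U$ and $j$, and sufficiently large $k$, property (S) is then a monadic sentence. It says that, in a definable family of tuples of sets, each tuple lies above one whose stage-$j$ difference is minimal. This is true in every finite domain, whatever family the formula defines there. So it is true in $\Delta$, and Lemma 15 applies.

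Finally, choose $k$ to cover the constants of an update sequence and of a ground query. The relation between the $k$-prefixes of consecutive members of a run is monadic. So the existence of a run that falsifies the query is expressed by a monadic sentence, and is decidable. This proves Theorem 5. ∎

## Appendix C Proofs of Properties of Cell Update

*Part 1.* The relation $\preceq_I$ is reflexive and transitive, with least element $I$. It is antisymmetric because $K\preceq_IJ$ implies $I\triangle K\subseteq I\triangle J$.

Given $J\models U$, undo all changes on predicates absent from $U$. The result is a model below $J$ that differs from $I$ on finitely many cells. It has finitely many predecessors, so it lies above a minimal model. By Lemma 14, $\oplus_F$ is a KM operator. The same argument shows that absent predicates are unchanged.

Each cell belongs to one predicate. For a partition of the predicates, $\preceq_I$ is therefore a product order. The minimal members of a product set are the pairs of minimal members, which gives splitting.

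If $J$ satisfies a set of atoms, so does $I\cup J$, and $I\cup J\preceq_IJ$. So an update by atoms deletes nothing. An atom with arguments in $F$ forms a cell by itself, which gives (AI) for that atom.

*Part 2.* The inclusion holds because $K\preceq_IJ$ implies $I\triangle K\subseteq I\triangle J$. Now let $U$ be quantifier-free with constants in $F$, and let $J\in I\oplus_FU$. Changes on cells whose pattern contains $*$ can be undone without affecting $U$, so $J$ has none. The other cells are singletons. Thus $K\preceq_IJ$ iff $I\triangle K\subseteq I\triangle J$, and $J\in I\oplus U$.

*Part 3.* Let $\sigma$ be the set of predicates of $U_0,\dots,U_n$ and of the query $\varphi$. Introduce copies $P^0,\dots,P^n$ of each $P\in\sigma$. A *cell name* is a pattern over $\sigma$ together with a truth value. There are at most $2|\sigma|(|F|+1)^2$ cell names.

For a set $Z$ of cell names and $i\ge1$, let $\rho(\bar v)$ say that the pattern of $P(\bar v)$, with the truth value of $P^{i-1}(\bar v)$, belongs to $Z$. This is a quantifier-free formula using equalities with constants of $F$. Put
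$$P^{i,Z}(\bar v)=\bigl(\rho(\bar v)\wedge P^{i-1}(\bar v)\bigr)\vee\bigl(\neg\rho(\bar v)\wedge P^i(\bar v)\bigr).$$
These formulas describe state $i$ with the changes on the cells in $Z$ undone.

Let $U_i^Z$ be the conjunction of $U_i$ with each $P$ replaced by $P^{i,Z}$. The substitution introduces no variables, so $U_i^Z$ is in $\mathrm C^2$. State $i$ is a cell update of state $i-1$ by $U_i$ exactly when the following holds:
$$\mathrm{Step}_i=U_i^\emptyset\wedge\bigwedge_Z\Bigl(U_i^Z\to\bigwedge_{P\in\sigma}\forall\bar v\,\bigl(P^{i,Z}(\bar v)\leftrightarrow P^i(\bar v)\bigr)\Bigr).$$
So $\varphi$ is not entailed iff the conjunction of $U_0$ on copy $0$, all $\mathrm{Step}_i$, and $\neg\varphi$ on copy $n$ has a model over $\Delta$. This sentence has exponential size.

Replace its constants by pairwise disjoint singleton predicates. Add a $\mathrm C^2$ sentence making a fresh role a total, injective, non-surjective function. By the Löwenheim–Skolem theorem, the result is satisfiable iff the original sentence has a model over $\Delta$. Satisfiability in $\mathrm C^2$ is in NExpTime (Pratt-Hartmann 2005), which gives the bound. This proves Theorem 8. ∎

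## Appendix D Proofs of Properties of Layered Updates

*Part 1.* By induction on runs, a modular KM operator has two properties.

- (a) Membership in $\mathrm{res}(\mathbf U)$ depends only on the predicates of $\mathbf U$. If two sequences of equal length share no predicate, the result of their componentwise union is the intersection of their results.
- (b) If each $U_i$ is a set of ground atoms, then $\mathrm{res}(\mathbf U)=\mathrm{mod}(\bigcup_iU_i)$.

Property (a) follows from splitting. In (b), one inclusion follows from (U2), and the other from (U1) and the absence of deletions.

Let $\Sigma$ be the set of predicates occurring in axioms. In every layering they belong to ontology layers. For a set $A$ of ground atoms, define the following.

- $O_i^A$ is $O_i$ together with the heads over $\Sigma$ of those rules of $P_i$ whose bodies are true in $A$.
- $P_i^A$ consists of the rules of $P_i$ with heads outside $\Sigma$, with their literals over $\Sigma$ evaluated in $A$.
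- $A'$ is the set of atoms of $A$ with predicates outside $\Sigma$.

We claim that a nonempty $M$ is a dynamic model iff, for $A=\bigcap M$, the set $A'$ is a dynamic stable model of $\langle P_i^A\rangle_i$ and
$$M=\mathrm{res}(\langle O_i^A\rangle_i)\cap\{J\mid A'\subseteq J\}.$$
This condition does not mention the layering.

First note a general fact. If nonempty sets $X_j$ depend only on the disjoint sets $S_j$, then their intersection is nonempty. It entails an atom over $S_j$ iff $X_j$ does.

Let $M=\bigcap_jX_j$ be a dynamic model. By this fact, $M$ is nonempty and the evaluation of literals in earlier layers agrees with their evaluation in $A$. In a rule layer, the chosen dynamic stable model is $A'^{[S_j]}$.

In an ontology layer, the part outside $\Sigma$ consists of positive facts. By (a) and (b), $X_j$ is the result of the part over $\Sigma$, intersected with the set of interpretations containing these facts. Their union is $A'^{[S_j]}$, and it is also their unique dynamic stable model. Property (a) and splitting for dynamic stable models now give the condition.

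Conversely, suppose that the condition holds. Let $X_j$ be the result of the part of $\langle O_i^A\rangle_i$ over $S_j$, intersected with $\{J\mid A'^{[S_j]}\subseteq J\}$. By (a), $M=\bigcap_jX_j$, and each $X_j$ is nonempty and depends only on $S_j$. So the two evaluations of literals again agree. Splitting for dynamic stable models, with (a) and (b), shows that each $X_j$ is as its layer requires.

*Part 2.* Process the layers in order. A rule layer has finitely many dynamic stable models, which can be listed. For an ontology layer, decidability of the operator lets us test nonemptiness, as non-entailment of a ground contradiction. It also lets us test entailment of the query and of the finitely many atoms in rule bodies. A finite search therefore covers all dynamic models.

*Part 3.* Take the sequence of Theorem 3(2) as an ontology layer. Above it put a rule layer with a fresh predicate $H$, whose only rule is
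$$H(a)\leftarrow f,\ {\sim}H(a)$$
in $P_0$. If the result of the ontology layer is empty, there is no dynamic model. If it is nonempty and entails $f$, the rule reduces to $H(a)\leftarrow{\sim}H(a)$, which has no dynamic stable model. If $f$ is not entailed, the rule is dropped and a dynamic model exists. Thus a dynamic model exists iff $f$ is not entailed, which is undecidable. This proves Theorem 10. ∎
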